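# SECOND-ORDER TANGENTS TO THE SET OF TRAJECTORIES OF A CONTROL SYSTEM: CONVEXITY, HÖLDER DIRECTIONS AND LÉVY AREA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Necessary conditions for a strong local minimum can be derived from convex subsets of the second order tangent set, in the uniform norm, to the set of trajectories. We ask what the whole tangent set is, for a compact control set $U$ and a measurable reference control. If the derivative of the relaxed velocity map has a convex graph along the trajectory, then the adjacent tangent sets of all orders are convex. For control-affine systems with independent controlled fields we give an exact criterion for second order tangency. When, in addition, the reference control stays away from the boundary of $\operatorname{co}U$, a tangent direction has a second order tangent if and only if it is little Hölder of exponent $1/2$ and its Lévy area, paired with the transversal Lie brackets, exists. For finite unions of polytopes and directions having an area, we compute the tangent set at every measurable control. An example with semialgebraic data shows that in general the second order variational inclusion misses some tangents. For control-affine problems with state constraints and unions of polytopes, we deduce a second-order necessary condition admitting critical directions of unbounded variation.

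**Key words.** Optimal control, second order tangents, variational inclusion, Lévy area, state constraints, strong local minimum.

**AMS subject classifications.** Primary 49K15; Secondary 49J53, 34A60.

## 1. Introduction.

Let $S\subset C([0,1],\mathbb R^n)$ be the set of trajectories of the system

$$\dot x(t)=f(x(t),u(t)),\quad x(0)=x_0,\quad u(t)\in U\quad\text{a.e. in }[0,1],\tag{1.1}$$

and consider on $S$ the Mayer problem

$$\text{minimize } g_0(x(1))\quad\text{subject to}\quad g_i(x(1))\le0,\quad \Phi_j(x(t))\le0\ \ \forall\,t\in[0,1],\tag{1.2}$$

where $i=1,\dots,r$ and $j=1,\dots,q$. The set $U\subset\mathbb R^m$ is compact and $f,g_i,\Phi_j$ are of class $C^2$. Fix a solution $(\bar x,\bar u)$ of (1.1) with $\bar u$ measurable. With distances taken in the uniform norm, the adjacent tangent sets of first and second order are

$$T_S^\flat(\bar x)=\{y: \mathrm d(\bar x+hy,S)=o(h)\},\qquad T_S^{\flat(2)}(\bar x,y)=\{w:\mathrm d(\bar x+hy+h^2w,S)=o(h^2)\},$$

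where $h\to0+$.

Frankowska and Osmolovskii [7] obtain second-order necessary conditions for (1.2) by separating a convex subset of $T_S^{\flat(2)}(\bar x,y)$ from open convex sets attached to the cost and the constraints. They point out that larger subsets give more information, and that the tangents to $S$ are the difficult ones to find. This leads to our question: *what is the whole set $T_S^{\flat(2)}(\bar x,y)$?* Is it convex, for which $y$ is it nonempty, and does linearization exhaust it?

The following example shows what to expect. Take $U=[-1,1]^2$, $\bar x=0$, $\bar u=0$ and

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=\tfrac12(x_1u_2-x_2u_1).$$

Every continuous $y=(y_1,y_2,0)$ with $y(0)=0$ is tangent. By Theorem 5.1 below, $y$ has a second order tangent $w$ exactly when $|y(t)-y(s)|=o(|t-s|^{1/2})$ uniformly and the signed areas swept by its polygonal interpolants on uniform grids converge uniformly. The limit is then $w_3$. So these directions go far beyond the absolutely continuous ones, up to the borderline of Young integration.

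Tangents to $S$ are usually produced by variational inclusions, see [5] and [2, Chapter 10] for the first order and [6] for the second. These give absolutely continuous tangents in absolutely continuous directions. Since uniform convergence does not control the difference quotients of velocities, opposite inclusions are not immediate, and we do not know of an earlier exact description in this norm. Further second-order conditions for a strong minimum are due to Ioffe [11]. Some special problems admit less regular, even discontinuous, critical directions. They are treated in [1] for a scalar control, a first order state constraint and finitely many arcs, and in [3] for bang-bang problems without state constraints. Our directions are continuous, but we assume nothing about the order of the state constraints or the structure of the contact set.

Several of our tools have antecedents. Second order tangents to positive cones of function spaces were studied in [12, 4]. First order differentiability of a solution map in the uniform norm, on sets of bounded variation, appears in the theory of product integration [8]. The thresholds for integration and the role of areas come from Young [16] and Lyons [13]. We also use Goh's substitution [9], and Lemma 5.2 is an analogue of Hoffman's bound [10].

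The main idea is to freeze the state in the right-hand side of the relaxed system, which turns $S$ into a convex set. Under the convexity assumption (C) of Section 2, the error made by freezing is accounted for by one linear Volterra operator, at every order of tangency.

Section 2 contains preliminaries. The main results are stated in Section 3 and proved in Section 4. Section 5 treats interior controls, unions of polytopes, and the exactness of the second order variational inclusion. Two examples concerning the necessary condition are given in the Appendix. For general nonaffine systems our description is a dual criterion rather than a closed formula.

## 2. Preliminaries.

### 2.1. Stieltjes integrals and areas.

Let $X_d$ be the space of continuous $k:[0,1]\to\mathbb R^d$ with $k(0)=0$, and let $X=X_n$. The supremum norm is $\|\cdot\|$; for derivatives it is the essential supremum. An integral without limits denotes the primitive vanishing at $0$. We write $\phi|_s^t=\phi(t)-\phi(s)$ and $[t]=(\bar x(t),\bar u(t))$, and $c$ denotes varying positive constants. The Volterra operator

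$$Lw=w-\int f_x[t]w\,dt$$

is an isomorphism of $X$.

If $P$ has bounded variation and $k\in X_d$, integration by parts gives

$$\Big\|\int P\,dk\Big\|\le(\|P\|+\operatorname{Var}P)\|k\|.\tag{2.1}$$

The unit ball of $X_d^*$ consists of the functionals $k\mapsto\int_0^1p\,dk$ with $p$ in

$$\mathcal B=\{p:\ |p(1)|+\operatorname{Var}p\le1\}.$$

We write $z\in c^{1/2}$ if $|z(t)-z(s)|=o(|t-s|^{1/2})$ uniformly as $|t-s|\to0$. A *regular approximation* of $z\in X_m$ is a sequence of Lipschitz functions $z^N\in X_m$ such that

$$\|z^N-z\|=o(N^{-1/2}),\qquad\|\dot z^N\|=o(N^{1/2}).$$

It exists if and only if $z\in c^{1/2}$. In one direction, interpolate $z$ linearly on the grid of mesh $1/N$. In the other, estimate $z|_s^t$ using $N=\lceil|t-s|^{-1}\rceil$.

For $z\in X_m$ of bounded variation define the areas

$$\operatorname{Ar}_{ab}(z)=\tfrac12\int(z_a\,dz_b-z_b\,dz_a).$$

By (2.1),

$$\|\operatorname{Ar}_{ab}(z)-\operatorname{Ar}_{ab}(\tilde z)\|\le2\|z-\tilde z\|(\operatorname{Var}z+\operatorname{Var}\tilde z).\tag{2.2}$$

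Hence the areas of two regular approximations of the same function differ by $o(1)$. Their uniform limit, when it exists, is the *Lévy area* of $z$.

By (2.2), it exists if $z\in c^{1/2}$ has bounded variation. It also exists if $z$ is Hölder of exponent $\alpha>1/2$, because the areas of the interpolants with $N$ and $N'\in[N,2N]$ steps differ by $O(N^{1-2\alpha})$.

### 2.2. The relaxed system.

All our questions are local, so we may multiply $f$ by a compactly supported smooth function of $x$ equal to $1$ near $\bar x([0,1])$. Then the maps

$$F(x)=\operatorname{co}f(x,U),\qquad\widehat F(x)=\operatorname{co}\{(f(x,u),f_x(x,u)):u\in U\}$$

are bounded and Lipschitz, with compact convex values. By Taylor's formula,

$$\mathrm d(v+Aw,F(x+w))\le c|w|^2\qquad\forall\,(v,A)\in\widehat F(x).\tag{2.3}$$

Let $T(t)$ be the tangent cone to $F(\bar x(t))$ at $\dot{\bar x}(t)$, and set

$$\mathcal A(t)=\{A:(\dot{\bar x}(t),A)\in\widehat F(\bar x(t))\}.$$

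This set contains $f_x[t]$. The adjacent derivative of $F$ is

$$\mathrm dF_t(y)=\{v:\mathrm d(\dot{\bar x}(t)+hv,F(\bar x(t)+hy))=o(h)\}.$$

**LEMMA 2.1.** *For a.e. $t$ and every $y$, $\mathrm dF_t(y)=\mathcal A(t)y+T(t)$. The graph of $\mathrm dF_t$ is convex if and only if*

$$(A-f_x[t])\mathbb R^n\subset T(t)\qquad\forall\,A\in\mathcal A(t).\tag{2.4}$$

*Proof.* The inclusion $\supset$ follows from (2.3) and the identity $\mathrm dF_t(y)+T(t)=\mathrm dF_t(y)$, see [7, (2.10)].

Conversely, let $(v_h,A_h)\in\widehat F(\bar x(t)+hy)$ with $v_h=\dot{\bar x}(t)+hv+o(h)$. Along a subsequence, $A_h\to A\in\mathcal A(t)$. By (2.3), $v_h-hA_hy$ is within $O(h^2)$ of $F(\bar x(t))$. Hence $v-Ay\in T(t)$.

If the graph is a convex cone, it contains the sum of $(y,Ay)$ and $(-y,-f_x[t]y)$, which gives (2.4). If (2.4) holds, then $\mathrm dF_t(y)=f_x[t]y+T(t)$, so the graph is convex. $\square$

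Our convexity assumption is

**(C)** *the graph of $\mathrm dF_t$ is convex for a.e. $t$.*

Condition (2.4) holds when $\dot{\bar x}(t)$ is interior to $F(\bar x(t))$, and when $\mathcal A(t)$ is a singleton. The latter is the case if $\dot{\bar x}(t)$ is an extreme point generated by only one control value, or if $f$ is affine in $u$ and $f_u[t]$ is injective.

For $\gamma\in x_0+X$ define the convex set

$$I(\gamma)=\Big\{x_0+\int v\,dt:\ v\text{ measurable},\ v(t)\in F(\gamma(t))\text{ a.e.}\Big\},$$

and let $H(x,p)=\max_{u\in U}pf(x,u)$.

**LEMMA 2.2.** *For all $\gamma,\zeta\in x_0+X$,*

$$c^{-1}\mathrm d(\gamma,I(\gamma))\le\mathrm d(\gamma,S)\le c\,\mathrm d(\gamma,I(\gamma)),\tag{2.5}$$

$$\mathrm d(\zeta,I(\gamma))=\sup_{p\in\mathcal B}\Big(\int_0^1p\,d\zeta-\int_0^1H(\gamma,p)\,dt\Big).\tag{2.6}$$

*Proof.* Every $x\in S$ satisfies $\mathrm d(x,I(\gamma))\le c\|x-\gamma\|$, which gives the first inequality.

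By the Filippov and relaxation theorems [2, Section 10.4], every absolutely continuous $\zeta$ starting at $x_0$ satisfies

$$\mathrm d(\zeta,S)\le c\int_0^1\mathrm d(\dot\zeta,F(\zeta))\,dt.\tag{2.7}$$

For $\zeta\in I(\gamma)$ the right-hand side is at most $c\|\zeta-\gamma\|$. This gives the second inequality.

Finally, (2.6) is the dual formula for the distance to a convex set, whose support function is computed by measurable selection. $\square$

## 3. Main results.

### 3.1. General systems.

Recall that $y$ is *contingent* to $S$ at $\bar x$ if $\mathrm d(\bar x+hy,S)=o(h)$ along some sequence $h\to0+$. For a family of sets, $\operatorname{Liminf}Q_h=\{w:\mathrm d(w,Q_h)\to0\}$.

**THEOREM 3.1.** *The adjacent and contingent cones to $S$ at $\bar x$ both equal the uniform closure of the set of absolutely continuous solutions of*

$$\dot y(t)\in\mathrm dF_t(y(t))\ \text{ a.e.},\qquad y(0)=0.\tag{3.1}$$

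*If $T_S^{\flat(2)}(\bar x,y)\ne\emptyset$, then $y\in T_S^\flat(\bar x)\cap c^{1/2}$.*

**THEOREM 3.2.** *Assume* (C). *For any family, or sequence, of $\gamma_h\in x_0+X$ and $\rho_h>0$ with $\gamma_h\to\bar x$ and $\rho_h\to0$,*

$$\operatorname{Liminf}\frac{S-\gamma_h}{\rho_h}=L^{-1}\Big(\operatorname{Liminf}\frac{I(\gamma_h)-\gamma_h}{\rho_h}\Big).\tag{3.2}$$

*This set is closed, convex, and stable under addition of elements of $T_S^\flat(\bar x)$.*

Taking $\gamma_h=\bar x+hy_1+\dots+h^{\nu-1}y_{\nu-1}$ and $\rho_h=h^\nu$, we see that the adjacent tangent sets of all orders are convex. By (2.6), for $y,w\in X$ we have $w\in T_S^{\flat(2)}(\bar x,y)$ if and only if

$$\sup_{p\in\mathcal B}\Big(\int_0^1p\,d(\bar x+hy+h^2Lw)-\int_0^1H(\bar x+hy,p)\,dt\Big)=o(h^2).$$

**Remark 3.1.** Assumption (C) cannot be omitted. Let $\dot x_1=u_1$, $\dot x_2=x_1u_2$, $U=[-1,1]^2$ and $\bar x=0$. Then $T_S^{\flat(2)}(0,0)=T_S^\flat(0)$ contains $(\pm t,t^2/2)$ but not $(0,t^2/2)$.

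### 3.2. Control-affine systems.

Suppose that

$$f(x,u)=f_0(x)+\sum_{a=1}^mu_af_a(x)=f_0(x)+G(x)u.\tag{3.3}$$

Define

$$\mathcal U=\Big\{\int u\,dt:\ u(t)\in\operatorname{co}U\text{ a.e.}\Big\},\qquad\bar v=\int\bar u\,dt,\qquad\mathcal Gk=\int G(\bar x)\,dk.$$

For $z\in X_m$ set $y_z=L^{-1}\mathcal Gz$. Integration by parts shows that $\tilde y_z=y_z-G(\bar x)z$ is Lipschitz, with constant at most $c\|z\|$.

If $z$ is Lipschitz, then $\xi=(y_z,\dot z)$ solves the linearized system, and we put

$$R(z)=\tfrac12\int f''[t](\xi,\xi)\,dt.$$

Substituting $y_z=\tilde y_z+G(\bar x)z$ gives $R=R_0+B$, where

$$R_0(z)=\frac12\int f_{xx}[t](y_z,y_z)\,dt+\sum_b\int f_b'\tilde y_z\,dz_b+\frac12\sum_{a,b}\int f_b'f_a\,d(z_az_b),$$

$$B(z)=\sum_{a<b}\int[f_a,f_b]\,d\operatorname{Ar}_{ab}(z),\qquad[f_a,f_b]=f_b'f_a-f_a'f_b.$$

The fields and their derivatives are evaluated at $\bar x(t)$, so they are Lipschitz in $t$. By (2.1), $R_0$ is defined and continuous on all of $X_m$.

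Let $\mathcal Z$ be the set of $z\in X_m\cap c^{1/2}$ such that $B(z^N)$ converges uniformly for one, hence every, regular approximation. For $z\in\mathcal Z$ put $R(z)=\lim R(z^N)$. Every function with a Lévy area belongs to $\mathcal Z$. If the controlled fields commute, then $\mathcal Z=X_m\cap c^{1/2}$.

**THEOREM 3.3.** *Assume* (3.3), *with $G(\bar x(t))$ injective for all $t$. Every $y\in T_S^\flat(\bar x)\cap c^{1/2}$ equals $y_z$ for a unique $z\in X_m\cap c^{1/2}$.*

*Let $z^N$ be a regular approximation of any $z\in X_m\cap c^{1/2}$, and set $\mathcal U_N=N(\mathcal U-\bar v-N^{-1/2}z^N)$. Then, for $w\in X$,*

$$w\in T_S^{\flat(2)}(\bar x,y_z)\iff\mathrm d\big(Lw-R(z^N),\ \mathcal G\,\mathcal U_N\big)\to0.\tag{3.4}$$

*In particular, for $z\in\mathcal Z$,*

$$T_S^{\flat(2)}(\bar x,y_z)=L^{-1}\Big(R(z)+\mathcal G\,T_{\mathcal U}^{\flat(2)}(\bar v,z)\Big).\tag{3.5}$$

### 3.3. Second-order necessary conditions.

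Suppose that $\bar x$ is admissible for (1.2). Following [7], call $i\geq1$ active if $\bar x(1)\in\partial\{g_i\le0\}$, and set

$$\mathcal M_j=\{t:\bar x(t)\in\partial\{\Phi_j\le0\}\}.$$

Let $\Delta$ consist of the pairs $(\alpha,\mu)$ of nonnegative numbers $\alpha_0,\dots,\alpha_r$ and nonnegative measures $\mu_j$ on $\mathcal M_j$ such that $\alpha_i=0$ for inactive $i\ge1$ and

$$\sum_i\alpha_i+\sum_j\mu_j([0,1])=1.$$

Put $l=\sum_i\alpha_ig_i$, and let the right-continuous function $p$ solve

$$-dp=pf_x[t]\,dt+\sum_j\Phi_j'(\bar x)\,d\mu_j,\qquad p(1)=l'(\bar x(1)).$$

The set $M(\bar x,\bar u)$ consists of those $(\alpha,p,\mu)$ for which $\bar u(t)$ minimizes $p(t)f(\bar x(t),\cdot)$ on $U$ for a.e. $t$.

Call $y\in X$ *critical* if $g_i'(\bar x(1))y(1)\le0$ for $i=0$ and all active $i$, and $\Phi_j'(\bar x)y\le0$ on a neighborhood of $\mathcal M_j$ for each $j$. The last requirement is [7, (3.13)]. Set

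$$\Omega_0(y,\alpha,\mu)=\frac12l''(\bar x(1))(y(1),y(1))+\frac12\sum_j\int_{[0,1]}\Phi_j''(\bar x)(y,y)\,d\mu_j.$$

**THEOREM 3.4.** *Let $(\bar x,\bar u)$ be a strong local minimizer satisfying* (C). *For every critical $y$ with $T_S^{\flat(2)}(\bar x,y)\neq\emptyset$ there is $(\alpha,p,\mu)\in M(\bar x,\bar u)$ such that*

$$\Omega_0(y,\alpha,\mu)+\inf_{w\in T_S^{\flat(2)}(\bar x,y)}\int_0^1p\,d(Lw)\ge0.\tag{3.6}$$

Restricting the infimum to the second order variations used in [7] gives the inequality of [7, Theorem 3.3]. Thus, under (C), a single multiplier serves for all second order tangents in a given direction. Theorem 5.4 gives an explicit version.

## 4. Proofs of the main results.

### 4.1. Moving the frozen state.

Let $\mathcal K$ be the closure in $X$ of the primitives of integrable selections $\eta(t)\in T(t)$. It is a convex cone, and

$$\mathcal K=\operatorname{cl}\bigcup_{\lambda>0}\lambda(I(\bar x)-\bar x).\tag{4.1}$$

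Indeed, the projections of $\eta(t)$ onto $\lambda(F(\bar x(t))-\dot{\bar x}(t))$ are bounded by $|\eta(t)|$ and tend to $\eta(t)$ as $\lambda\to\infty$.

**LEMMA 4.1.** *Let $\gamma_s\to\bar x$, $\zeta_s\in I(\gamma_s)$, $\zeta_s\to\bar x$ and $\rho_s\to0+$. There are a subsequence and a measurable selection $A(t)\in\mathcal A(t)$ such that, for all $w\in X$ and $e\in\mathcal K$,*

$$\mathrm d\Big(\zeta_s+\rho_s\Big(\int Aw\,dt+e\Big),\ I(\gamma_s+\rho_sw)\Big)=o(\rho_s).\tag{4.2}$$

*Under* (C), *this holds for the whole sequence with $A=f_x[\cdot]$.*

*Proof.* Choose measurable $A_s$ with $(\dot\zeta_s,A_s)\in\widehat F(\gamma_s)$ a.e. Along a subsequence these pairs converge weakly* in $L^\infty$ to $(\dot{\bar x},A)$. Since $\widehat F$ is continuous with compact convex values, $A(t)\in\mathcal A(t)$ a.e. The functions $\int A_sw\,dt$ are equi-Lipschitz, so they converge uniformly to $\int Aw\,dt$.

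By (4.1), it suffices to consider $e=\lambda\int(v-\dot{\bar x})\,dt$ with $v(t)\in F(\bar x(t))$. Set

$$v_s=(1-\lambda\rho_s)(\dot\zeta_s+\rho_sA_sw)+\lambda\rho_sv.$$

By (2.3) and convexity, for a.e. $t$,

$$\mathrm d(v_s,F(\gamma_s+\rho_sw))\le c\rho_s^2\|w\|^2+c\lambda\rho_s\|\gamma_s+\rho_sw-\bar x\|=o(\rho_s).$$

Since $\zeta_s\to\bar x$, we also have

$$x_0+\int v_s\,dt=\zeta_s+\rho_s\Big(\int Aw\,dt+e\Big)+o(\rho_s).$$

Projecting $v_s$ onto $F(\gamma_s+\rho_sw)$ proves (4.2).

Under (C), $\int(f_x[t]-A)w\,dt\in\mathcal K$ by (2.4). Adding this function to $e$ replaces $A$ by $f_x[\cdot]$. Every subsequence has a further subsequence along which the resulting estimate holds, so it holds for the whole sequence. $\square$

### 4.2. Proofs of Theorems 3.1 and 3.2.

*Proof of Theorem 3.1.* If $y$ solves (3.1), then (2.7) and dominated convergence give $\mathrm d(\bar x+hy,S)=o(h)$. The adjacent cone is closed, so it contains the closure of the solution set.

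Conversely, let $y$ be contingent along $h_s\to0+$, and put $\gamma_s=\bar x+h_sy$. By (2.5) there are $\zeta_s\in I(\gamma_s)$ with $\zeta_s=\gamma_s+o(h_s)$. Lemma 4.1, with $\rho_s=h_s$, $w=-y$ and $e=0$, gives

$$y-\int Ay\,dt\in\mathcal K$$

for some selection $A$ of $\mathcal A$. Approximate this function uniformly by $\int\eta_\nu\,dt$ with $\eta_\nu(t)\in T(t)$. The solutions of $\dot y_\nu=Ay_\nu+\eta_\nu$, $y_\nu(0)=0$, converge to $y$ by Gronwall's lemma. They solve (3.1) by Lemma 2.1.

Now let $w\in T_S^{\flat(2)}(\bar x,y)$. Clearly $y$ is tangent. Since trajectories are equi-Lipschitz,

$$h|y(t)-y(s)|\le c|t-s|+h^2|w(t)-w(s)|+o(h^2)$$

uniformly in $s,t$. Take $h=\lambda|t-s|^{1/2}$. The upper limit of $|y(t)-y(s)|/|t-s|^{1/2}$ as $|t-s|\to0$ is then at most $c/\lambda$. Let $\lambda\to\infty$. $\square$

*Proof of Theorem 3.2.* It suffices to argue along sequences. Let $w$ belong to the left-hand side of (3.2). By (2.5) there are

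$$\zeta_h\in I(\gamma_h+\rho_hw),\qquad\zeta_h=\gamma_h+\rho_hw+o(\rho_h).$$

Apply Lemma 4.1 at $\gamma_h+\rho_hw$ with the displacement $-w$. It gives

$$\mathrm d(\gamma_h+\rho_hLw,I(\gamma_h))=o(\rho_h).$$

Conversely, suppose that this estimate holds. Apply the lemma at $\gamma_h$ with the displacement $w$. It gives

$$\mathrm d(\gamma_h+\rho_hw,I(\gamma_h+\rho_hw))=o(\rho_h),$$

and (2.5) completes the proof of (3.2).

A lower limit of convex sets is closed and convex. The lemma with $w=0$ shows that the lower limit on the right of (3.2) is stable under addition of $\mathcal K$. Finally, (C) and Theorem 3.1 give $T_S^\flat(\bar x)=L^{-1}\mathcal K$. $\square$

### 4.3. Proof of Theorem 3.3.

Assumption (C) holds. Near $\bar x([0,1])$ put $G^+=(G^TG)^{-1}G^T$. By (2.1), the operator $\mathcal G^+\zeta=\int G^+(\bar x)\,d\zeta$ is a bounded left inverse of $\mathcal G$. Thus $\mathcal GX_m$ is closed, and it contains $\mathcal K$ by (4.1). Every tangent is therefore $y_z$ for a unique $z$. Since $z=G^+(\bar x)(y_z-\tilde y_z)$, the first assertion follows.

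In the definition of a second order adjacent set it suffices to take $h=N^{-1/2}$, because consecutive values differ by $O(h^3)$. For these $h$ put $\gamma_N=\bar x+hy_{z^N}$. Then

$$\|\gamma_N-\bar x-hy_z\|=o(h^2),\qquad\|\dot\gamma_N-\dot{\bar x}\|\to0.\tag{4.3}$$

Since $f$ is affine in $u$ and $h^3\|\dot z^N\|=o(h^2)$, Taylor's formula gives

$$x_0+\int f(\gamma_N,\bar u+h\dot z^N)\,dt=\gamma_N+h^2R(z^N)+o(h^2).$$

Consequently, with $\mathcal G_Nk=\int G(\gamma_N)\,dk$,

$$h^{-2}(I(\gamma_N)-\gamma_N)=R(z^N)+\mathcal G_N\mathcal U_N+o(1).$$

Set $\zeta_N=Lw-R(z^N)$. By Theorem 3.2 and (4.3),

$$w\in T_S^{\flat(2)}(\bar x,y_z)\iff\mathrm d(\zeta_N,\mathcal G_N\mathcal U_N)\to0.$$

It remains to replace $\mathcal G_N$ by $\mathcal G$, although $\zeta_N$ may be unbounded. By (2.1) and (4.3), $\mathcal G_N\to\mathcal G$ in operator norm, and the left inverses $\zeta\mapsto\int G^+(\gamma_N)\,d\zeta$ are uniformly bounded.

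Suppose that $\mathcal G_Nk_N-\zeta_N\to0$ or $\mathcal Gk_N-\zeta_N\to0$. The function $R(z^N)$ has Lipschitz constant $o(1/h)$. Applying the appropriate left inverse, we can therefore write

$$k_N=k_N'+k_N'',\qquad\|k_N'\|=O(1),\qquad\|\dot k_N''\|=o(1/h).$$

Hence

$$\|(\mathcal G_N-\mathcal G)k_N\|\le\|\mathcal G_N-\mathcal G\|\,\|k_N'\|+ch\|\dot k_N''\|\to0.$$

This proves (3.4). Formula (3.5) follows, since $\operatorname{Liminf}\mathcal U_N=T_{\mathcal U}^{\flat(2)}(\bar v,z)$ and $\mathcal G$ has a bounded left inverse. $\square$

### 4.4. Proof of Theorem 3.4.

Once convexity is known, the separation argument of [7] applies. Put

$$\Lambda(w,\alpha,\mu)=\Omega_0(y,\alpha,\mu)+l'(\bar x(1))w(1)+\sum_j\int_{[0,1]}\Phi_j'(\bar x)w\,d\mu_j.$$

Suppose that $\max_\Delta\Lambda(w,\cdot)<0$ for some $w\in T_S^{\flat(2)}(\bar x,y)$. Then $g_i'w+\frac12g_i''(y,y)<0$ at $t=1$ for $i=0$ and all active $i$. Likewise, $\Phi_j'w+\frac12\Phi_j''(y,y)$ is bounded above by a negative constant near $\mathcal M_j$.

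Choose $x_h=\bar x+hy+h^2w+o(h^2)$ in $S$. Since $y$ is critical, Taylor's formula shows that, for small $h$, $x_h$ has a lower cost than $\bar x$ and satisfies the endpoint constraints, as well as the state constraints near $\mathcal M_j$. Away from $\mathcal M_j$, $\bar x$ stays in a compact subset of $\operatorname{Int}\{\Phi_j\le0\}$. Thus $x_h$ is admissible, a contradiction.

The set $\Delta$ is convex and weakly* compact, the tangent set is convex, and $\Lambda$ is affine and continuous in $w$ and in $(\alpha,\mu)$. The minimax theorem [14] gives $(\alpha,\mu)\in\Delta$ with $\Lambda(\cdot,\alpha,\mu)\ge0$ on the tangent set. The adjoint equation yields

$$\Lambda(w,\alpha,\mu)=\Omega_0(y,\alpha,\mu)+\int_0^1p\,d(Lw),$$

first for Lipschitz $w$ and then, by density, on $X$. This proves (3.6).

Since the tangent set is stable under addition of the cone $L^{-1}\mathcal K$, we have $\int_0^1p\,de\ge0$ for all $e\in\mathcal K$. The minimum condition follows by measurable selection. $\square$

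## 5. Some special cases of $U$.

### 5.1. The case of an interior control.

Put $\Pi(t)=\mathrm{Id}-G(\bar x(t))G^+(\bar x(t))$.

**THEOREM 5.1.** *Under the assumptions of Theorem 3.3, let $\bar u$ take its values in a compact subset of $\operatorname{Int}\operatorname{co}U$. Then $T_S^\flat(\bar x)=\{y_z:z\in X_m\}$. The set $T_S^{\flat(2)}(\bar x,y_z)$ is nonempty if and only if $z\in c^{1/2}$ and*

$$\sum_{a<b}\int\Pi\,[f_a,f_b](\bar x)\,d\operatorname{Ar}_{ab}(z^N)\tag{5.1}$$

*converges uniformly for a regular approximation $z^N$. In that case*

$$T_S^{\flat(2)}(\bar x,y_z)=\Big\{w\in X:\int\Pi\,d(Lw)=\lim_N\int\Pi\,dR(z^N)\Big\}.$$

*Every tangent direction in $c^{1/2}$ has a second order tangent if and only if $\Pi(t)[f_a,f_b](\bar x(t))=0$ for all $t$ and all $1\le a<b\le m$.*

*Proof.* Here $\mathcal K=\mathcal GX_m$, which gives the first assertion. With $\zeta_N=Lw-R(z^N)$, the criterion (3.4) is equivalent to

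$$\int\Pi\,d\zeta_N\to0\qquad\text{and}\qquad\mathrm d(\mathcal G^+\zeta_N,\mathcal U_N)\to0.\tag{5.2}$$

For some $\delta>0$ and all large $N$, the set $\mathcal U_N$ contains every element of $X_m$ with Lipschitz constant at most $\delta N$. The function $\mathcal G^+\zeta_N$ is the sum of a fixed continuous function and a function with Lipschitz constant $o(N^{1/2})$. So the second condition in (5.2) always holds. Since $\zeta\mapsto\int\Pi\,d\zeta$ is a bounded projection and $R_0(z^N)$ converges, the criterion for nonemptiness and the formula follow.

If the projected brackets vanish, so does (5.1). Otherwise, after relabeling, some component $\kappa$ of $\Pi[f_1,f_2](\bar x)$ satisfies $\int_0^{t_0}\kappa\,dt\ne0$ for some $t_0$. We use a lacunary series of the classical kind, cf. [16]. Set $z_a=0$ for $a>2$ and

$$z_1+\mathrm iz_2=\sum_{j\ge1}a_j(e^{\mathrm i2^jt}-1),\qquad a_j=j^{-1/2}2^{-j/2}.$$

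The partial sums over $2^j\le N$ form a regular approximation, and

$$\int_0^{t_0}\kappa\,d\operatorname{Ar}_{12}(z^N)=\frac12\Big(\sum_{2^j\le N}\frac1j\Big)\int_0^{t_0}\kappa\,dt+O(1).$$

Indeed, the displayed sum comes from equal frequencies. Since $\kappa$ is Lipschitz, integration by parts bounds every other term with indices $j,j'$ by $ca_ja_{j'}$, and $\sum a_j<\infty$. Thus (5.1) diverges. $\square$

### 5.2. The case when $U$ is a union of polytopes.

Assume that $\operatorname{co}U$ is a polytope, as it is for a finite union of polytopes. Write

$$\operatorname{co}U=\{u:\ell_iu\le\beta_i\ \text{for all }i\}$$

with finitely many inequalities. For a continuous real function $\phi$ put $\operatorname{osc}^+\phi=\max_{s\le t}\phi|_s^t$.

**LEMMA 5.2.** *There is $c>0$ such that, for all $v\in X_m$,*

$$c^{-1}\mathrm d(v,\mathcal U)\le\max_i\operatorname{osc}^+(\ell_iv-\beta_it)\le c\,\mathrm d(v,\mathcal U).$$

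*Proof.* Put $\phi_i=\ell_iv-\beta_it$. These functions are nonincreasing when $v\in\mathcal U$, which gives the second inequality.

By linear programming duality, for each $p\in\mathbb R^m$ the system

$$\lambda\ge0,\qquad\sum_i\lambda_i\ell_i=p,\qquad\sum_i\lambda_i\beta_i=\max_{u\in U}pu$$

is solvable. Let $\lambda(p)$ be its solution of least norm. The projection of a point onto a nonempty polyhedron depends in a Lipschitz way on the right-hand sides of its constraints [15]. Hence $\lambda(\cdot)$ is Lipschitz, and $\lambda(0)=0$. Formula (2.6), for the system $\dot v=u$, becomes

$$\mathrm d(v,\mathcal U)=\sup_{p\in\mathcal B}\sum_i\int_0^1\lambda_i(p(t))\,d\phi_i(t).$$

Let $m_i(t)=\min_{[0,t]}\phi_i$. Then $\int_0^1\lambda_i(p)\,dm_i\le0$ and $\|\phi_i-m_i\|=\operatorname{osc}^+\phi_i$. The norms and variations of $\lambda_i(p)$ are bounded uniformly for $p\in\mathcal B$. Apply (2.1) to $\phi_i-m_i$. $\square$

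Define the accumulated slacks $\sigma_i=\int(\beta_i-\ell_i\bar u)\,dt$, and consider the following condition on $z\in X_m$:

$$\forall\,\varepsilon>0\ \ \exists\,\delta>0:\qquad\big(\ell_iz|_s^t\big)_+^2\le\varepsilon\,\sigma_i|_s^t\quad\text{for all }i\text{ and }0\le t-s\le\delta.\tag{5.3}$$

It is a one-sided little Hölder condition in which slack takes the place of time. Since the $\ell_i$ positively span $\mathbb R^m$, it implies $z\in c^{1/2}$.

Let $\mathcal D(z)$ be the cone of $k\in X_m$ such that, for every $i$, $\ell_ik$ is nonincreasing on each interval where both $\sigma_i$ and $\ell_iz$ are constant.

**THEOREM 5.3.** *Let $\operatorname{co}U$ be a polytope. Then $T_{\mathcal U}^{\flat(2)}(\bar v,z)$ equals $\mathcal D(z)$ if* (5.3) *holds, and is empty otherwise. Consequently, under the assumptions of Theorem 3.3, for every $z\in\mathcal Z$,*

$$T_S^{\flat(2)}(\bar x,y_z)=\begin{cases}L^{-1}(R(z)+\mathcal G\mathcal D(z))&\text{if (5.3) holds},\\ \emptyset&\text{otherwise.}\end{cases}$$

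*Proof.* By Lemma 5.2, $k\in T_{\mathcal U}^{\flat(2)}(\bar v,z)$ if and only if, for all $i$,

$$\operatorname{osc}^+\big(-h^{-2}\sigma_i+h^{-1}\ell_iz+\ell_ik\big)\to0.\tag{5.4}$$

Assume (5.4). Clearly $k\in\mathcal D(z)$. Given $\varepsilon>0$, continuity of $k$ gives $h_0,\delta>0$ such that

$$h\,\ell_iz|_s^t\le\sigma_i|_s^t+\varepsilon h^2\qquad\text{for }0<h\le h_0,\quad0\le t-s\le\delta.\tag{5.5}$$

Decrease $\delta$ so that $a=\ell_iz|_s^t\le2\varepsilon h_0$. If $a>0$, the choice $h=a/(2\varepsilon)$ gives $a^2\le4\varepsilon\,\sigma_i|_s^t$. This proves (5.3).

Conversely, assume (5.3), let $k\in\mathcal D(z)$, and suppose that (5.4) fails. Then there are $i$, $\varepsilon_0>0$, $h_\nu\to0+$ and intervals $[s_\nu,t_\nu]\to[s,t]$ such that

$$-\frac{b_\nu}{h_\nu^2}+\frac{a_\nu}{h_\nu}+\ell_ik|_{s_\nu}^{t_\nu}\ge\varepsilon_0,\qquad a_\nu=\ell_iz|_{s_\nu}^{t_\nu},\quad b_\nu=\sigma_i|_{s_\nu}^{t_\nu}\ge0.\tag{5.6}$$

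It follows that $\sigma_i|_s^t=0$ and $\ell_iz|_s^t\ge0$. By (5.3), $\ell_iz$ is nonincreasing on $[s,t]$, so it is constant there. Hence $\ell_ik|_s^t\le0$.

The set $[s_\nu,t_\nu]\setminus[s,t]$ consists of at most two intervals, whose lengths tend to zero. Thus (5.3) gives $a_\nu\le2\sqrt{\varepsilon_\nu b_\nu}$ with $\varepsilon_\nu\to0$. The sum of the first two terms in (5.6) is therefore at most $\varepsilon_\nu$, a contradiction.

The last assertion follows from (3.5). $\square$

For $z\in c^{1/2}\setminus\mathcal Z$, (5.2) and Lemma 5.2 still give an exact criterion in terms of increments.

**THEOREM 5.4.** *Assume* (3.3), *with no rank condition on $G$, and let $\operatorname{co}U$ be a polytope. Let $(\bar x,\bar u)$ be a strong local minimizer. If $z\in\mathcal Z$ satisfies* (5.3) *and $y_z$ is critical, then there is $(\alpha,p,\mu)\in M(\bar x,\bar u)$ such that*

$$\Omega_0(y_z,\alpha,\mu)+\int_0^1p\,dR(z)\ge0.\tag{5.7}$$

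*Proof.* Adjoin the equation $\dot v=u$, $v(0)=0$. Strong minimality is preserved, and the controlled fields become independent. The added components of $R(z)$ and of $p$ vanish. By Theorem 5.3, $L^{-1}R(z)$ is a second order tangent for the extended system. Apply Theorem 3.4. $\square$

For Lipschitz $z$, the left-hand side of (5.7) is the form $\Omega$ of [7]. That paper assumes $\mathrm d(\bar u+h\dot z,U)\le b(t)h^2$ for small $h$, with $b$ integrable. By integration this implies (5.5), hence (5.3). So for control-affine systems Theorem 5.4 extends [7, Theorem 5.1], without requiring $\bar u$ to take values at vertices. The Appendix shows that the extension is strict, and that $\varepsilon$ in (5.3) cannot be replaced by an arbitrary fixed constant.

### 5.3. Exactness of the second order variational inclusion.

Let $y$ be a Lipschitz solution of (3.1) such that, for an integrable $b$ and all small $h$,

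$$\mathrm d(\dot{\bar x}+h\dot y,F(\bar x+hy))\le b(t)h^2\quad\text{a.e.}$$

Let $\mathcal V^{(2)}$ be the set of absolutely continuous $w\in X$ such that, for a.e. $t$,

$$\mathrm d\big(\dot{\bar x}+h\dot y+h^2\dot w,\ F(\bar x+hy+h^2w)\big)=o(h^2).$$

By [6, Theorem 3.3], see also [7, Lemma 4.4], $\operatorname{cl}\mathcal V^{(2)}\subset T_S^{\flat(2)}(\bar x,y)$.

**THEOREM 5.5.** *For such $y$, this inclusion is an equality in each of the following cases:*

(a) *the assumptions of Theorem 3.3 hold and $\operatorname{co}U$ is a polytope;*

(b) *for $x$ near $\bar x([0,1])$, $F(x)=\{v:\psi(x,v)\le0\}$, where $\psi\in C^2$, $\psi_{vv}$ is positive definite, and $\psi_v\ne0$ wherever $\psi=0$.*

*The inclusion can be strict for the system $\dot x=u$ with $U\subset\mathbb R^2$ convex and semialgebraic.*

*Proof.* (a) Here $y=y_z$, where $z$ is Lipschitz and $\dot z(t)$ is tangent to $\operatorname{co}U$ at $\bar u(t)$. By (3.5), every second order tangent is a limit of functions

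$$w_h=L^{-1}(R(z)+\mathcal Gk_h),\qquad\bar u+h\dot z+h^2\dot k_h\in\operatorname{co}U\ \text{ a.e.}$$

Fix $h$. Checking each inequality of the polytope shows that, for a.e. $t$, $\bar u+\varepsilon\dot z+\varepsilon^2\dot k_h\in\operatorname{co}U$ for all small $\varepsilon>0$. Taylor's formula gives $w_h\in\mathcal V^{(2)}$.

(b) Evaluate $\psi$ and its derivatives at $(\bar x,\dot{\bar x})$ unless otherwise indicated. Set

$$\Gamma=\{t:\psi=0,\ \psi'(y,\dot y)=0\},\qquad Q=\tfrac12\psi''((y,\dot y),(y,\dot y)).$$

For a.e. $t\in\Gamma$, the function $x\mapsto\psi(x,f(x,\bar u(t)))$ has a local maximum at $\bar x(t)$, so $\psi_x=-\psi_vf_x[t]$. Therefore

$$L\mathcal V^{(2)}=\Big\{\int\eta\,dt:\ \eta\in L^1,\ \psi_v\eta+Q\le0\text{ a.e. on }\Gamma\Big\}.$$

The support function of this nonempty convex set is finite at a function $p$ of bounded variation only if $p=\lambda\psi_v$ a.e., with $\lambda\ge0$ bounded and zero off $\Gamma$. Its value is then $-\int_0^1\lambda Q\,dt$. By separation, it suffices to prove that

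$$\int_0^1p\,d(Lw)\le-\int_0^1\lambda Q\,dt\tag{5.8}$$

for every such $p$ and every $w\in T_S^{\flat(2)}(\bar x,y)$.

Choose $x_h=\bar x+hy_h\in S$ with $y_h=y+hw_h$ and $w_h\to w$. Put

$$Q_h(t,v)=h^{-2}\big(\psi(x_h,\dot{\bar x}+hv)-\psi-h\psi'(y_h,v)\big).$$

The inequality $\psi(x_h,\dot x_h)\le0$ gives

$$\int_0^1p\,d(Lw_h)\le-\int_0^1\lambda Q_h(t,\dot y_h)\,dt.\tag{5.9}$$

By Taylor's formula, $Q_h(t,\dot y_h)\ge c^{-1}|\dot y_h|^2-c$. Thus $\int_0^1\lambda|\dot y_h|^2dt$ is bounded.

Since $p$ is continuous outside a countable set, there is a finite union $J$ of intervals on which $\lambda$ is essentially bounded away from zero, with $\int_{[0,1]\setminus J}\lambda\,dt$ arbitrarily small. On $J$, $\dot y_h\rightharpoonup\dot y$ in $L^2$. Convexity gives

$$Q_h(t,\dot y_h)\ge Q_h(t,\dot y)+\partial_vQ_h(t,\dot y)(\dot y_h-\dot y).$$

Here $Q_h(\cdot,\dot y)\to Q$ in $L^\infty$, and $\partial_vQ_h(\cdot,\dot y)$ also converges in $L^\infty$. Hence

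$$\liminf_{h\to0+}\int_J\lambda Q_h(t,\dot y_h)\,dt\ge\int_J\lambda Q\,dt.$$

Using $Q_h\ge-c$ off $J$ and enlarging $J$, we deduce (5.8) from (5.9).

For the last assertion, take $x_0=0$ and

$$U=\{u:|u_1|\le1,\ (u_1)_+^2\le u_2\le1\},\qquad E=\bigcup_{j\ge6}\ \bigcup_{0\le i<2^j}[i2^{-j},\,i2^{-j}+2^{-3j/2}].$$

Then $|E|<1/2$. Let $\bar u=(-1,0)$ on $E$, $\bar u=(0,0)$ elsewhere, and $y=(t,0)$. We have $\mathrm d(\bar u+h\dot y,U)\le h^2$. Every $w\in\mathcal V^{(2)}$ satisfies $\dot w_2\ge0$ on $E$ and $\dot w_2\ge1$ off $E$. Thus $w_2(1)\ge1/2$ on $\operatorname{cl}\mathcal V^{(2)}$.

Given a small $h$, choose $j$ with $h^2\le2^{-j}<2h^2$. Add $h2^{j/2}\le1$ to $\bar u_1$ on the intervals of generation $j$ in $E$. The new control takes values in $U$. Its trajectory agrees with $\bar x+hy$ at the points $i2^{-j}$, and differs from it by at most $h2^{-j}\le2h^3$ in between. Hence $0\in T_S^{\flat(2)}(\bar x,y)$. $\square$

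In this example the pointwise curvature term is positive on more than half of $[0,1]$. A uniformly negligible change of the variation avoids it entirely, by moving the motion to times when the control lies on a flat part of $\partial U$.

## 6. Appendix.

In both examples $\chi(t)=(\frac12-t)_+^3$, all states start at zero, and $\tau$ is a state with $\dot\tau=1$. The contact sets are $[\frac12,1]$.

### 6.1. A problem rejected by a direction of unbounded variation.

Let $U=[-1,1]^4$, $\bar u=0$, and

$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=\chi(\tau)u_3,\quad\dot x_4=\chi(\tau)u_4,\quad\dot x_5=\chi(1-\tau)(x_1u_2-x_2u_1).$$

Define $\zeta_1+\mathrm i\zeta_2=(1-t)^2\exp(\mathrm i(1-t)^{-2})$, with value zero at $t=1$. Minimize $x_4(1)-x_5(1)$ under the four $C^2$ state constraints

$$\pm(1-\tau)^6(x_j-x_3\zeta_j(\tau))\le x_4+\chi(\tau),\qquad j=1,2.$$

The minimum condition in $u_4$ forces $\alpha_0$ to equal the total mass of the measures. So every multiplier has $\alpha_0=1/2$ and $p_5=-1/2$. One multiplier is obtained by giving one constraint the measure $\frac12\delta_1$.

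Every critical $y_z$ satisfies $y_4(1)=0$ and $(y_1,y_2)=y_3(1)\zeta$ on $[\frac12,1]$. Since $|\dot\zeta|\ge2/(1-t)$, the function $\zeta$ has infinite variation. Hence $y_1=y_2=0$ on $[\frac12,1]$ for every critical $y_z$ of bounded variation, and the left-hand side of (5.7) vanishes for all Lipschitz critical directions. Thus the necessary conditions of [7] hold.

Now take $z_3=t$, $z_4=0$ and $(z_1,z_2)=(\int\chi\,dt)\,\zeta$. The direction $y_z$ is critical. The bounds $|\zeta|=(1-t)^2$ and $|\dot\zeta|\le c/(1-t)$ show that $z$ is Hölder of exponent $2/3$. So $z\in\mathcal Z$, and (5.3) holds.

By (2.2), the Lévy area of $z$ is the classical one on each $[0,t]$ with $t<1$, and it is continuous at $1$. Since $\zeta_1\dot\zeta_2-\zeta_2\dot\zeta_1=2(1-t)$ and $\int_0^1\chi\,dt=1/64$, every multiplier gives

$$\Omega_0(y_z,\alpha,\mu)+\int_0^1p\,dR(z)=-\frac1{64^2}\int_{1/2}^1\Big(t-\frac12\Big)^3(1-t)\,dt<0.$$

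By Theorem 5.4, the reference pair is not a strong local minimizer. The negative term is entirely a Lévy area.

### 6.2. Sharpness of condition (5.3).

Let $U=[0,1]^2$ and

$$\dot x_1=u_1-\tau-x_2,\qquad\dot x_2=\chi(\tau)u_2.$$

Minimize $-x_1(1)-x_2(1)^2/4$ subject to $x_1\le\chi(\tau)$. The control $\bar u=(t,0)$ gives $\bar x_1=\bar x_2=0$.

For any admissible trajectory, $\theta=x_2(1)$ belongs to $[0,1/64]$, and

$$x_1(1)\le x_1(1-\theta)+\int_{1-\theta}^1(1-t-\theta)\,dt\le-\theta^2/2.$$

So the cost is at least $\theta^2/4$, and $(\bar x,\bar u)$ is a global minimizer. The minimum condition in $u_1$ gives $\alpha_0=1/2$ for every multiplier.

Take $z_2=t$ and $\dot z_1=\int\chi\,dt$. Then $y_1=0$ and $y_2=\int\chi\,dt$, so $y_z$ is critical, and $R(z)=0$. Since

$$\int_s^t(1-\bar u_1)\,dt'\ge\tfrac12(t-s)^2,$$

the inequalities in (5.3) hold with a fixed constant in place of $\varepsilon$. Nevertheless, the left-hand side of (5.7) equals $-y_2(1)^2/8<0$ for every multiplier.
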